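# A Short Proof of the Preconditioned Fisher Mean and Variance Guarantees for Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian process (GP) posteriors must usually be approximated, and the approximation changes the means and variances that are reported. Huggins, Campbell, Kasprzak and Broderick bounded these changes by showing that their preconditioned Fisher (pF) divergence controls the 2-Wasserstein distance. Their proof couples two infinite-dimensional diffusions. We give a proof that needs only Gaussian conditioning and the arithmetic–geometric mean inequality for three numbers. In the eigenbasis of the preconditioner, the pF divergence is expressed through leave-one-out conditional variances, and the cost of the Gram–Schmidt coupling through one-step-ahead conditional variances. The theorem follows because the former never exceed the latter. We recover every conclusion of the original theorem with no added hypotheses, and with smaller constants for standard deviations and variances.

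## 1 Introduction

Exact Gaussian process (GP) regression is too expensive for large data sets, so the posterior $\eta$ is commonly replaced by a cheaper Gaussian measure $\tilde\eta$. The main theorem of Huggins et al. (2019), henceforth HCKB, bounds the resulting error by a quantity they call the *preconditioned Fisher (pF) divergence*. The bound covers the 2-Wasserstein distance, pointwise means, standard deviations and variances, and expectations of functionals with bounded gradient. The statement concerns two fixed Gaussian measures, so it is natural to ask whether the basic rules of GP regression suffice to prove it. We show that they do. Our proof (1) uses one explicit coupling, (2) works directly in infinite dimensions, and (3) relies on no stochastic calculus, functional inequality, or theorem of optimal transport.

Earlier approaches are of two kinds. The first is dynamic. HCKB (Appendix D) drive two Hilbert-space stochastic differential equations with a common Wiener process, start the pair from a joint stationary law, apply Itô's formula, and let time tend to infinity. This requires both equations to be well posed and the joint stationary law to exist. We know of no other published proof of their theorem.

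The second approach uses transport–information inequalities (Otto and Villani, 2000; Guillin et al., 2009; Bolley et al., 2012; Huggins et al., 2018). Applied directly, these involve the largest eigenvalue of the covariance and are weaker than the pF bound. One can recover the pF bound by combining the inequalities of Talagrand (1996) and Gross (1975) in each eigendirection, tensorizing as in Guillin et al. (2009), and passing to the limit in the dimension. We borrow the coordinate-by-coordinate plan from this literature, but need none of these four ingredients.

After stating the theorem in Section 2, we show in Section 3 that it comes down to two second-moment identities. The complete proof is in Appendix A. Section 4, which that proof does not use, examines how far the Gaussian assumptions can be relaxed.

## 2 Gaussian measures and the pF divergence

Let $\mathbb H$ be a separable reproducing kernel Hilbert space of functions on $\mathcal X$ with kernel $r$, so that $|g(x)|\le r(x,x)^{1/2}\|g\|$ for $g\in\mathbb H$. (Separability is implicit in HCKB, whose stochastic calculus assumes it.) All measures are Borel. For a probability measure $\eta$ with finite second moment, let $\mu_\eta$ and $k_\eta$ be its mean and covariance functions. Its covariance operator is defined by $\langle \mathcal C_\eta g,h\rangle=\operatorname{Cov}_{f\sim\eta}(\langle f,g\rangle,\langle f,h\rangle)$. The 2-Wasserstein distance $\mathcal W_2(\eta,\tilde\eta)$ is the infimum of $(\mathbb E\|f-\tilde f\|^2)^{1/2}$ over all couplings of $f\sim\eta$ and $\tilde f\sim\tilde\eta$.

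We use two textbook facts (Da Prato and Zabczyk, 2014, Ch. 2; Janson, 1997, Ch. 9).

**(G1) Karhunen–Loève expansion.** Let $\tilde\eta$ be Gaussian. Then $(\ker \mathcal C_{\tilde\eta})^\perp$ has a finite or countable orthonormal basis $e_1,e_2,\dots$ with $\mathcal C_{\tilde\eta}e_j=\sigma_j^2e_j$, $\sigma_j>0$ and $\sum_j\sigma_j^2<\infty$. For any independent standard normal variables $\xi_j$, the series $\mu_{\tilde\eta}+\sum_j\sigma_j\xi_je_j$ converges almost surely and has law $\tilde\eta$.

**(G2) Gaussian conditioning.** If a real variable $X$ and a countable family $Y$ are jointly Gaussian, then $X-\mathbb E[X\mid Y]$ is a centered Gaussian variable independent of $Y$.

**Definition 2.1** (HCKB). Let $\eta$ and $\tilde\eta$ have densities with respect to a base measure $\lambda$, and set
$$U:=\log\frac{d\eta}{d\lambda}-\log\frac{d\tilde\eta}{d\lambda}.$$
With $\mathcal D$ denoting the Fréchet gradient, the **$\nu$-pF divergence** is
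$$d_{\mathrm{pF},\nu}(\tilde\eta\,\|\,\eta):=\big(\mathbb E_{f\sim\nu}\|\mathcal C_{\tilde\eta}\mathcal DU(f)\|^2\big)^{1/2}.$$

For this definition to make sense, the log densities must be finite and differentiable at $\nu$-almost every point. The theorem needs no further regularity.

**Theorem 2.2.** *Let $\eta,\tilde\eta,\nu$ be probability measures on $\mathbb H$ with densities with respect to $\lambda$, and let $\eta$ and $\tilde\eta$ be Gaussian. Suppose that*
$$\varepsilon:=\|d\eta/d\nu\|_\infty^{1/2}\,d_{\mathrm{pF},\nu}(\tilde\eta\,\|\,\eta)<\infty.$$
*Then $\mathcal W_2(\eta,\tilde\eta)\le\varepsilon$. For every $x\in\mathcal X$, with $\underline k(x,x):=k_\eta(x,x)\wedge k_{\tilde\eta}(x,x)$,*
$$\big(\mu_{\tilde\eta}(x)-\mu_\eta(x)\big)^2+\big(k_{\tilde\eta}(x,x)^{1/2}-k_\eta(x,x)^{1/2}\big)^2\le r(x,x)\,\varepsilon^2,\tag{1}$$
$$|k_{\tilde\eta}(x,x)-k_\eta(x,x)|\le 2\,r(x,x)^{1/2}\,\underline k(x,x)^{1/2}\,\varepsilon+r(x,x)\,\varepsilon^2.\tag{2}$$
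*For every differentiable $\phi:\mathbb H\to\mathbb R$ with $\|\mathcal D\phi\|\le L$,*
$$|\mathbb E_{\tilde\eta}\phi-\mathbb E_\eta\phi|\le L\varepsilon.\tag{3}$$

Theorem 2.2 contains the theorem in Section 4 of HCKB. They additionally take $\lambda$ to be Gaussian. Their mean bound is the one implied by (1), their standard deviation bound has an extra factor $\sqrt6$, and their version of (2) has constants $3$ and $6$ in place of $2$ and $1$. The better constants come from a known scalar inequality (Gelbrich, 1990), and Huggins et al. (2020) already obtained the constant $1$ for standard deviations in $\mathbb R^d$. Our contribution is the proof that $\mathcal W_2\le\varepsilon$.

## 3 Innovations and leave-one-out residuals

The one-dimensional case shows what to expect (compare Huggins et al., 2018, Prop. 5.8).

**Example 3.1.** Let $\eta=\nu=\mathcal N(m,a^2)$ and $\tilde\eta=\mathcal N(0,\sigma^2)$ on $\mathbb R$. Couple them by $f=m+a\xi$ and $\tilde f=\sigma\xi$, with $\xi$ standard normal. Since $U'(t)=t/\sigma^2-(t-m)/a^2$,
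$$f-\tilde f=m+(a-\sigma)\xi,\qquad \sigma^2U'(f)=m+(1+\sigma/a)(a-\sigma)\xi.$$
The second variable has the larger second moment, so $\mathcal W_2\le\varepsilon$. Taking $a=\sigma$ shows that the constant in (1) is optimal for means. Taking $m=0$ and $\sigma\to0$ shows the same for standard deviations.

In higher dimensions the two covariance operators need not commute, so the problem does not split into copies of Example 3.1. Take $e_j$ and $\sigma_j$ from (G1), draw $f\sim\eta$, and set $X_j:=\langle f-\mu_{\tilde\eta},e_j\rangle$. These coordinates are generally dependent. We handle the dependence with two prediction errors, the *innovation* and the *leave-one-out residual*:
$$I_j:=X_j-\mathbb E[X_j\mid (X_i)_{i<j}],\qquad R_j:=X_j-\mathbb E[X_j\mid (X_i)_{i\ne j}].$$
Let $a_j$ and $b_j$ be their respective standard deviations. Conditional expectation is an orthogonal projection, and the second projection is onto a larger space. Hence
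$$\mathbb E[X_jI_j]=a_j^2,\qquad \mathbb E[X_jR_j]=b_j^2,\qquad b_j\le a_j.\tag{4}$$
The innovations provide the coupling, and the residuals provide the score.

**Proposition 3.2.** *Under the hypotheses of Theorem 2.2, every $b_j$ is positive, and*
$$\tilde f:=\mu_{\tilde\eta}+\sum_j\sigma_j\frac{I_j}{a_j}\,e_j$$
*has law $\tilde\eta$. With $v:=\mathcal C_{\tilde\eta}\mathcal DU(f)$, for every $j$,*
$$\mathbb E\langle f-\tilde f,e_j\rangle^2=\mathbb EX_j^2-2\sigma_ja_j+\sigma_j^2,\tag{5}$$
$$\mathbb E\langle v,e_j\rangle^2=\mathbb EX_j^2-2\sigma_j^2+\sigma_j^4/b_j^2.\tag{6}$$

The proof is in Appendix A.1. Subtracting (5) from (6) leaves
$$\underbrace{\sigma_j^4\Big(\frac1{b_j^2}-\frac1{a_j^2}\Big)}_{\mathrm{(I)}}+\underbrace{\sigma_j^2\Big(\frac{\sigma_j^2}{a_j^2}+\frac{a_j}{\sigma_j}+\frac{a_j}{\sigma_j}-3\Big)}_{\mathrm{(II)}}.\tag{7}$$
Both terms are nonnegative. Term (I) measures how much the later coordinates help to predict $X_j$. Term (II) is the gap already present in Example 3.1.

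The two constructions are classical. The pair $(f,\tilde f)$ is the coupling of Rosenblatt (1952) and Knothe (1957), which also underlies the induction in Talagrand (1996). For finite-dimensional Gaussians its cost is known in terms of Cholesky factors (Muzellec and Cuturi, 2019). Identity (6) rests on the leave-one-out formula of GP cross-validation (Rasmussen and Williams, 2006, Sec. 5.4.2), and Guillin et al. (2009) likewise split Fisher information over leave-one-out conditional laws. What we add is the direct comparison of the two.

## 4 Non-Gaussian posteriors

HCKB remark after their theorem that its proof does not need $\eta$ and $\tilde\eta$ to be Gaussian. For $\eta$, our argument extends as well: (5), (6) and $b_j\le a_j$ remain true for suitable definitions of $\tilde f$, $a_j$ and $b_j$. As in HCKB's diffusion argument, we assume a finite second moment.

**Proposition 4.1.** *Let $\tilde\eta$ be Gaussian and let $\eta=e^U\tilde\eta$ be a probability measure, where $U:\mathbb H\to\mathbb R$ is everywhere Fréchet differentiable and $\mathbb E_\eta\|f\|^2<\infty$. If $\varepsilon<\infty$, then all conclusions of Theorem 2.2 hold.*

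The proof is in Appendix B. The assumption on $\tilde\eta$, which enters HCKB's proof when they set the drift $b$ to zero, cannot simply be dropped. The reason is the known insensitivity of scores to mixture weights (Wenliang et al., 2019; Zhang et al., 2022).

**Example 4.2.** For $h>0$, let $\eta=\nu=\mathcal N(h,1)$ and $\tilde\eta=\frac12\mathcal N(h,1)+\frac12\mathcal N(-h,1)$. The means differ by $h$, yet $\varepsilon\le2h(1+h^2)e^{-h^2/4}\to0$ as $h\to\infty$. Appendix C has the calculation.

## 5 Discussion

We have derived the pF guarantees from the fact that conditioning on more variables reduces variance. Each coordinate is treated by an exact scalar computation, so no operator is inverted and no finite-dimensional approximation is needed. Formula (7) also identifies the exact gap between the squared divergence, for $\nu=\eta$, and the cost of the coupling.

Two matters lie outside our argument. HCKB's diffusion method also gives a perturbation bound for general one-sided Lipschitz drifts, which their main theorem does not require and which we have not reproved. We have also kept the factor $\|d\eta/d\nu\|_\infty^{1/2}$. It can be large, and replacing it by a computable quantity would make the guarantees more useful.

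# Appendix

## A Proof of Theorem 2.2

Finiteness of $\varepsilon$ includes $\eta\ll\nu$. So at $\eta$-almost every point, $d\tilde\eta/d\lambda$ is positive and $U$ is differentiable. Setting $U=-\infty$ where either density vanishes, we have $\eta=e^U\tilde\eta$. In particular $\eta\ll\tilde\eta$, so by (G1), $f=\mu_{\tilde\eta}+\sum_jX_je_j$ almost surely.

Take $\tilde f$ and $v$ from Proposition 3.2, which we prove below. In (7), term (I) is nonnegative because $b_j\le a_j$. Term (II) is nonnegative because three positive numbers with product $1$ have sum at least $3$. Thus (5) is at most (6). Summing over $j$ and changing measure gives
$$\mathbb E\|f-\tilde f\|^2\le\mathbb E\|v\|^2=\int\|\mathcal C_{\tilde\eta}\mathcal DU\|^2\,\frac{d\eta}{d\nu}\,d\nu\le\varepsilon^2.$$
This proves $\mathcal W_2(\eta,\tilde\eta)\le\varepsilon$. It also proves (3), since $|\phi(f)-\phi(\tilde f)|\le L\|f-\tilde f\|$.

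Fix $x$, and let $s$ and $\tilde s$ be the standard deviations of $f(x)$ and $\tilde f(x)$. Their covariance is at most $s\tilde s$, so
$$(\mu_\eta(x)-\mu_{\tilde\eta}(x))^2+(s-\tilde s)^2\le\mathbb E\big(f(x)-\tilde f(x)\big)^2\le r(x,x)\,\varepsilon^2.$$
This is (1). Finally, (2) follows from (1) and the identity $|s^2-\tilde s^2|=2(s\wedge\tilde s)|s-\tilde s|+(s-\tilde s)^2$. ∎

### A.1 Proof of Proposition 3.2

**The score.** Fix $j$ and set $w:=f-X_je_j$, which carries the same information as $(X_i)_{i\neq j}$. We compute the conditional law of $X_j$ given $w$ in two ways.

Under $\tilde\eta$, the $j$th coordinate is $\mathcal N(0,\sigma_j^2)$ and independent of the others. Since $\eta=e^U\tilde\eta$, Bayes' rule shows that under $\eta$ the conditional law has a density proportional to
$$t\mapsto\exp\big\{U(w+te_j)-t^2/(2\sigma_j^2)\big\}.\tag{A.1}$$
By (G2), the same law is $\mathcal N(M(w),b_j^2)$, where $M(w):=\mathbb E[X_j\mid w]$. A point mass has no density, so $b_j>0$. Equating the two densities, for almost every $w$ there is a constant $c(w)$ such that
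$$U(w+te_j)=\frac{t^2}{2\sigma_j^2}-\frac{(t-M(w))^2}{2b_j^2}+c(w)$$
for all $t$ in a set of full Lebesgue measure. Almost surely, $X_j$ lies in this set and the left side is differentiable at $t=X_j$. Taking difference quotients within the set gives $\langle\mathcal DU(f),e_j\rangle=X_j/\sigma_j^2-R_j/b_j^2$. Therefore
$$\langle v,e_j\rangle=\sigma_j^2\langle\mathcal DU(f),e_j\rangle=X_j-\sigma_j^2R_j/b_j^2.$$
Squaring, taking expectations and using (4) gives (6).

**The coupling.** We now know that $a_j\ge b_j>0$. By (G2), $I_j/a_j$ is standard normal and independent of $(X_i)_{i<j}$, hence of $(I_i)_{i<j}$. So the variables $I_j/a_j$ are independent, and $\tilde f\sim\tilde\eta$ by (G1). By construction,
$$\langle f-\tilde f,e_j\rangle=X_j-\sigma_jI_j/a_j.$$
Squaring, taking expectations and using (4) gives (5). ∎

## B Proof of Proposition 4.1

We replace (G2) by integration by parts against a monotone transport map and its inverse. This device comes from Cordero-Erausquin (2002) and Bolley et al. (2012, Sec. 3); see also Bai et al. (2020). We need it only on the real line.

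**Lemma B.1.** *Let $X$ have a positive, locally absolutely continuous density $p$ on $\mathbb R$, and set $S:=-p'(X)/p(X)$. Let $g$ be nondecreasing and locally absolutely continuous. If $S$ and $g(X)$ are square integrable, then $\mathbb E[Sg(X)]=\mathbb E[g'(X)]$.*

*Proof.* Both $p$ and $p'$ are integrable, so $p$ vanishes at $\pm\infty$. Let $g_n$ be $g$ truncated to $[-n,n]$. Integration by parts gives $\mathbb E[Sg_n(X)]=\mathbb E[g'(X)\mathbf 1\{|g(X)|<n\}]$. Let $n\to\infty$, using dominated convergence on the left and monotone convergence on the right. ∎

Define $X_j$, $w$ and $v$ as before. The conditional density $p_j(\cdot\mid w)$ of $X_j$ is still proportional to (A.1). Setting $S_j:=-p_j'(X_j\mid w)/p_j(X_j\mid w)$, we get
$$\langle v,e_j\rangle=X_j-\sigma_j^2S_j.\tag{B.1}$$
Since $\mathbb E\|v\|^2\le\varepsilon^2$ and $\mathbb EX_j^2<\infty$, the variable $S_j$ is square integrable. So for almost every $w$, the function $p_j(\cdot\mid w)$ is everywhere differentiable with integrable derivative. Every such function is absolutely continuous (Rudin, 1987, Thm. 7.21).

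The conditional density of $X_j$ given $(X_i)_{i<j}$ is an average of the densities $p_j(\cdot\mid w)$, so it is positive. Let $F_j$ be its distribution function, let $\Phi$ be the standard normal distribution function, and set
$$T_j:=\Phi^{-1}\circ F_j,\qquad \xi_j:=T_j(X_j).$$
Given $(X_i)_{i<j}$, the variable $\xi_j$ is standard normal. Hence the $\xi_j$ are independent, and $\tilde f:=\mu_{\tilde\eta}+\sum_j\sigma_j\xi_je_j$ has law $\tilde\eta$.

The map $T_j$ is an increasing, locally absolutely continuous bijection of $\mathbb R$ with $T_j'>0$ almost everywhere. The substitution $u=T_j(t)$ gives
$$\int_{T_j(\alpha)}^{T_j(\beta)}\frac{du}{T_j'(T_j^{-1}(u))}=\beta-\alpha.$$
So $T_j^{-1}$ is also locally absolutely continuous, with this integrand as its derivative.

Apply Lemma B.1 conditionally on $w$, with $g(t)=t$ and with $g=T_j$. Then apply it conditionally on $(X_i)_{i<j}$ to the standard normal variable $\xi_j$, with $g=T_j^{-1}$. Taking expectations,
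$$\mathbb E[S_jX_j]=1,\qquad \mathbb E[S_j\xi_j]=\mathbb E[T_j'(X_j)],\qquad \mathbb E[\xi_jX_j]=\mathbb E[1/T_j'(X_j)].$$
Now define the positive numbers $a_j:=\mathbb E[\xi_jX_j]$ and $b_j:=(\mathbb ES_j^2)^{-1/2}$. Expanding $\mathbb E(X_j-\sigma_j\xi_j)^2$ gives (5), and expanding the second moment of (B.1) gives (6). Two applications of the Cauchy–Schwarz inequality give
$$1\le\mathbb E[T_j'(X_j)]\;\mathbb E[1/T_j'(X_j)]=\mathbb E[S_j\xi_j]\,a_j\le a_j/b_j.$$
Thus $b_j\le a_j$, and the deduction of the theorem from (5) and (6) in Appendix A applies unchanged. ∎

## C Details of Example 4.2

The variance of $\tilde\eta$ is $1+h^2$, and $(d\tilde\eta/d\eta)(t)=(1+e^{-2ht})/2$. Hence $U'(t)=2h/(1+e^{2ht})$. Since $(1+u)^2\ge u^{1/2}$ for $u\ge0$, we have $U'(t)^2\le4h^2e^{-ht}$. Under $\eta$, the mean of $e^{-ht}$ is $e^{-h^2/2}$. Therefore $\varepsilon^2\le4h^2(1+h^2)^2e^{-h^2/2}$.
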